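\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand\qedsymbol{$\blacksquare$}

\title{An almost linear time algorithm for the overdetermined least squares problem involving Cauchy-Vandermonde matrices with complex nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial and rational data fitting leads to least squares (LS) problems involving Cauchy-Vandermonde (CV) matrices, which are often exponentially ill conditioned. This paper presents a randomized algorithm for these problems that makes no assumption on the conditioning and allows the nodes to be scattered over the complex plane. Let $M$ be a row-weighted $m\times n$ CV matrix with $L$-bit fixed-point complex nodes and poles and $L$-bit floating-point weights, where $L\ge\log_2(m+n)$. With high probability, the algorithm computes the LS residual with error at most $2^{-L}\|b\|$. If there are at least as many distinct nodes as distinct basis functions, it also computes the minimum norm LS solution $M^\dagger b$ with error at most $2^{-L}\|M^\dagger\|\|b\|$. The same bound holds for every shape and rank when the poles are real or there is no polynomial part. The cost is $(m+n)^{1+o(1)}$ bit operations whenever $L=(m+n)^{o(1)}$. The method is a recursive preconditioning that alternates between discarding nodes and passing to the orthogonal complement, which is again a space of weighted polynomials. Stable bases for these spaces are obtained from a discrete equilibrium problem of potential theory.
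\end{abstract}

\section{Introduction}
The least squares (LS) problem is among the basic tasks of matrix computation. Given $M\in\C^{m\times n}$ and $b\in\C^m$, it asks for
\begin{equation}\label{eq:ls}
\min_{x\in\C^n}\|Mx-b\|_2 .
\end{equation}
Its minimum norm LS (MNLS) solution is $M^\dagger b$, where $M^\dagger$ is the Moore-Penrose (M-P) inverse. Fitting a function
\[
\sum_{j=1}^{l}\frac{x_j}{z-d_j}+\sum_{j=l+1}^{n}x_jz^{j-l-1}
\]
to data at nodes $c_1,\dots,c_m$ gives \eqref{eq:ls} with a Cauchy-Vandermonde (CV) matrix. Complex nodes and poles occur in approximation on planar domains \cite{BNT} and in rational solvers for the Laplace equation \cite{GT}.

A CV matrix has only $m+l$ parameters, and its condition number (CN) is often exponential in $n$ \cite{Pan1}. Ahmad and Khatun \cite{AK} studied the structured CNs of $M^\dagger$ and $M^\dagger b$ with respect to these parameters, for real CV matrices of any rank. In their experiments, the structured bounds are smaller than the unstructured ones by several orders of magnitude. They list weighted problems as a topic for further work. The purpose of such an analysis is to indicate what a fast algorithm working on the parameters might achieve. This leads to the question treated here: can the weighted LS problem be solved in time close to the number of parameters, without paying for the ill conditioning?

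Existing methods give accuracy or speed. Demmel \cite{Dem} computes accurate rank-revealing decompositions of Cauchy and Vandermonde matrices. From these, Castro-Gonz\'alez, Ceballos, Dopico and Molera \cite{CCDM} obtain LS solutions with an error proportional to $\|M^\dagger\|\|b\|$, in $O(mn^2)$ operations. Vandermonde with Arnoldi \cite{BNT} has the same cost. Well-conditioned sets of interpolation nodes, or pivots, are usually selected one at a time \cite{Bos,GW}. On the side of speed, displacement structure gives superfast methods for linear systems \cite{KN,Pan2}. Wilber, Epperly and Barnett \cite{WEB} solve Vandermonde LS problems in nearly linear time when the nodes lie on the unit circle and the matrix has full numerical rank.

Nodes on a line or a circle are special. For them the Vandermonde normal equations have Hankel or Toeplitz structure, and off-diagonal blocks have small numerical rank. For scattered complex nodes, $M^*$ involves the conjugated nodes, and the orthogonal polynomials in general satisfy no short recurrence \cite{FM}. Hierarchical solvers then meet ranks of order $\sqrt m$ and cost about $m^{3/2}$ \cite{HG}. Their accuracy depends on the CN, as does the cost of iterative methods. We know of no earlier subquadratic algorithm for arbitrary complex nodes whose cost and accuracy are independent of the CN.

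The main contributions of this paper are as follows. Here $L\ge\log_2(m+n)$ bounds the bit length of the data, nodes and poles are given in fixed point, and all algorithms are randomized.
\begin{itemize}
\item For $m$ distinct complex nodes with nonzero weights, we select $n$ nodes whose weighted Lagrange matrix has norm $2^{O(L^2)}$, in $mL^{O(1)}$ bit operations (Theorem~\ref{th:basis}).
\item We compute the orthogonal projection onto the weighted polynomials of degree less than $n$, with error $2^{-L}\|b\|$, in
\begin{equation}\label{eq:cost}
\mathcal T(m):=m\,L^{O(1)}\,2^{O(\sqrt{\log m\,\log L})}
\end{equation}
bit operations (Theorem~\ref{th:proj}). This is $m^{1+o(1)}$ when $L=m^{o(1)}$.
\item For row-weighted CV matrices, we compute $M^\dagger b$ with error $2^{-L}\|M^\dagger\|\|b\|$ in $\mathcal T(m+n)$ bit operations (Theorem~\ref{th:cv}). This covers all complex data with at least as many distinct nodes as distinct basis functions. It covers every shape and rank if the poles are real or there is no polynomial part, and so includes the real CV matrices considered in \cite{AK}.
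\end{itemize}

The idea is the following. Fix a parameter $K$ and ignore powers of $L$. An LS problem with $m$ nodes and $n$ unknowns has a preconditioner that keeps $n+m/K$ nodes and has relative CN $K^2$. The orthogonal complement of the smaller problem is again a polynomial problem, now of dimension $m/K$, and it needs only $m/K$ nodes. One problem of size $m$ thus becomes $K$ problems of size $m/K$, which is just enough for almost linear time.

Several ingredients come from earlier work. Recursive preconditioning with ultrasparsifiers is the method of Spielman and Teng \cite{ST} for graph Laplacians; see also \cite{KMP}. Here duality takes the place of their elimination step. Jambulapati and Sidford \cite{JS} proved that ultrasparsifiers with the above parameters exist for all matrices. We construct them from few matrix-vector products, by a batched form of the row deletion of \cite{AB,DW}. The chain of gradually changing weights follows \cite{KLM,LMP}. The equilibrium problem is a smoothed discrete form of the constrained problem of \cite{DS,Rak}, and it is rounded by pivotal sampling \cite{DT,Sri}.

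The paper is organized as follows. Section~\ref{s2} fixes the notation and collects preliminary results. Section~\ref{s3} selects interpolation nodes, and Section~\ref{s4} develops the recursive algorithm for projections. Section~\ref{s5} applies both to CV matrices. Section~\ref{s6} concludes with the questions that remain open.

\section{Notation and preliminaries}\label{s2}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\one$ for the vector of ones, and $t_+=\max\{t,0\}$. The relation $\preceq$ is the positive semidefinite order, and $\log$ has base two. For a square $Q$, the concentric square with $t$ times its side is $tQ$. For a finite set $J\subset\C$, put $\pi_J(z)=\prod_{y\in J}(z-y)$. The integer $L$ is assumed to exceed a large absolute constant.

\begin{definition}
A \emph{node set} is a set of at most $2^L$ complex numbers of modulus at most $2^L$, with mutual distances at least $2^{-L}$. An \emph{instance} $\J=(Z,w,n)$ consists of a node set $Z$, weights $w:Z\to\C\setminus\{0\}$ with $|\ln|w||\le2^{4L}$, and an integer $0\le n\le|Z|$. We put
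\[
V(\J)=\{(w(z)f(z))_{z\in Z}:\deg f<n\},\qquad \|f\|_\J^2=\sum_{z\in Z}|w(z)f(z)|^2,
\]
where $f$ is a polynomial. The orthogonal projector onto $V(\J)$ is $P_\J$.
\end{definition}

All sets in any one statement are subsets of a common node set. Computations use floating-point numbers with $L^{O(1)}$ bits in the mantissa and in the exponent. Nodes are assumed to be available to this precision, and weights to this relative precision. The instances that the algorithm creates are defined by exact formulas, and their weights are evaluated on creation by Lemma~\ref{lm:fmm}. Quadtrees are built from nodes rounded to $O(L)$ bits.

To apply a projector $P$ \emph{to $p$ bits} means to return $Pb$ with error at most $2^{-p}\|b\|$. The phrase \emph{with high probability} (w.h.p.) means with probability at least $1-2^{-CL}$, where any fixed $C$ can be obtained by adjusting constants. The algorithm makes at most $2^{3L}$ randomized calls, so we may assume that all of them succeed.

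The first lemma is a simple form of the multipole method \cite{GR}.

\begin{lemma}\label{lm:fmm}
Let $q\in\C^Y$. For all $z\in Z$, the sums $\sum_{y\in Y\setminus\{z\}}q_y/(z-y)$ and $\sum_{y\in Y\setminus\{z\}}q_y\ln|z-y|$ can be computed with error $2^{-p}\|q\|$, and the products $\prod_{y\in Y\setminus\{z\}}(z-y)$ with relative error $2^{-p}$, in $(|Y|+|Z|)(L+p)^{O(1)}$ bit operations.
\end{lemma}
\begin{proof}
Take a quadtree of depth $O(L)$ such that $3Q$ contains at most one node for each smallest square $Q$. For fixed $z$, the set $Y\setminus\{z\}$ is partitioned by the $O(L)$ maximal squares $Q$ with $z\notin3Q$. Let $y_Q$ be the center of such a square. Expand $1/(z-y)$ and a branch of $\ln(z-y)$ in powers of $(y-y_Q)/(z-y_Q)$. This ratio has modulus below $1/2$, so $O(L+p)$ moments per square suffice. The product is the exponential of the sum of the logarithms, whichever branches are used.
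\end{proof}

Let $J$ carry weights $w'$ and let $Z$ carry weights $w$. The \emph{interpolation map} $T:\C^J\to\C^Z$ sends $(w'f)|_J$ to $(wf)|_Z$ for $\deg f<|J|$. It can be applied accurately relative to its own norm.

\begin{lemma}\label{lm:interp}
The products $Tb$ and $T^*b$ can be computed with error $2^{-p}\|T\|\|b\|$ in $(|J|+|Z|)(L+p)^{O(1)}$ bit operations.
\end{lemma}
\begin{proof}
A row with $z\in J$ has the single nonzero entry $w(z)/w'(z)$. For $z\notin J$, Lagrange's formula gives
\begin{equation}\label{eq:lagr}
T_{zy}=\frac{\alpha_z\beta_y}{z-y},\qquad \alpha_z=w(z)\pi_J(z),\qquad \beta_y=\frac1{w'(y)\pi_J'(y)} .
\end{equation}
Hence $\max|\alpha_z|\max|\beta_y|\le2^{L+1}\|T\|$. Apply Lemma~\ref{lm:fmm}, with $p+O(L)$ in place of $p$, to the factors $\alpha,\beta$ and to the sums.
\end{proof}

The next identity is the classical duality of generalized Reed-Solomon codes \cite{MS}.

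\begin{lemma}\label{lm:dual}
For $\J=(Z,w,n)$, let $\J^\vee=(Z,1/(w\pi_Z'),|Z|-n)$. Then $P_\J b=b-\overline{P_{\J^\vee}\bar b}$.
\end{lemma}
\begin{proof}
If $\deg f<n$ and $\deg g<|Z|-n$, then $\deg(fg)\le|Z|-2$, so $\sum_{z\in Z}f(z)g(z)/\pi_Z'(z)=0$. Comparing dimensions gives $V(\J)^\perp=\overline{V(\J^\vee)}$.
\end{proof}

We also use two known results. The first concerns Laplacian solvers, and the second is the matrix Chernoff bound in the form used for row sampling.

\begin{lemma}[\cite{KOSZ,ST}]\label{lm:sdd}
Let a real symmetric, diagonally dominant, positive definite matrix have $s\le2^{O(L)}$ nonzero entries, and let its norm and the norm of its inverse be at most $2^{O(L)}$. A system with this matrix can be solved w.h.p.\ with relative error $2^{-O(L)}$ in $sL^{O(1)}$ bit operations.
\end{lemma}

\begin{lemma}[\cite{SS,Tropp}]\label{lm:chernoff}
Let $u_1,\dots,u_m\in\C^n$ satisfy $\sum u_iu_i^*=I$. Keep each index $i$ independently, with a positive probability $q_i\ge\min\{1,cL\|u_i\|^2\}$. Then $\frac12I\preceq\sum_{i\text{ kept}}q_i^{-1}u_iu_i^*\preceq\frac32I$ with probability at least $1-2ne^{-cL/12}$.
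\end{lemma}

\section{Interpolation nodes for general weighted polynomial spaces}\label{s3}
In this section, we find a basis of $V(\J)$ that can be used at precision $L^{O(1)}$. Lemmas~\ref{lm:max} and \ref{lm:solve} concern the logarithmic kernel. Lemma~\ref{lm:equil} solves a fractional version of the selection problem, and Theorem~\ref{th:basis} rounds its solution.

\begin{definition}
For $J\subset Z$ with $|J|=n$, let $X_J$ be the interpolation map from $J$ to $Z$, with the weights $w$ on both sets. The set $J$ is a \emph{good basis} of $\J$ if $\|X_J\|\le2^B$. Here $B=C_0L^2$, and $C_0$ is the integer constant supplied by Theorem~\ref{th:basis}.
\end{definition}

The columns of $X_J$ span $V(\J)$, and its rows indexed by $J$ form the identity. The cases $n=0$ and $n=|Z|$ are trivial, so let $Z=\{z_1,\dots,z_m\}$ and $0<n<m$.

\subsection{The logarithmic kernel}
Put $R=2^{L+3}$ and $\rho=2^{-2L-4}$, and define $G\in\R^{m\times m}$ by
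\[
G_{ij}=\ln\frac R{|z_i-z_j|}\quad(i\ne j),\qquad G_{ii}=\ln\frac R\rho .
\]
Then $0\le G_{ij}\le G_{ii}=O(L)$. Let $\nu_i$ and $\nu_0$ be the uniform probability measures on the circles $|z-z_i|=\rho$ and $|z|=R$. For $q\in\R^m$, the measure $\nu=\sum q_i(\nu_i-\nu_0)$ has total mass zero. By the mean value property, its logarithmic energy is $q^\top Gq$. Green's formula therefore gives
\begin{equation}\label{eq:dirichlet}
q^\top Gq=\sup_f\frac{(\int f\,d\nu)^2}{\mathcal E(f)},\qquad \mathcal E(f)=\frac1{2\pi}\int_\C|\nabla f|^2,
\end{equation}
where $f$ ranges over bounded Lipschitz functions with $0<\mathcal E(f)<\infty$. The supremum is attained at the potential of $\nu$. In particular $G\succeq0$. The same argument with circles of radius $e\rho$ shows that $G\succeq I$.

The following maximum principle is the reason why few Newton steps will be needed.

\begin{lemma}\label{lm:max}
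Let $q\in\R^m$ with $\one^\top q=0$, let $\lambda\in\R$ and $\theta\ge0$, and put $U=Gq+\lambda\one$. Suppose that $U_i\le\theta$ whenever $q_i\ge0$, and that $U_i\ge-\theta$ whenever $q_i\le0$. Then $\|U\|_\infty\le2\theta$.
\end{lemma}
\begin{proof}
We may assume $q\ne0$. From $\|q\|^2\le q^\top Gq=q^\top U$ we get $\|q\|_1\le m\|U\|_\infty$. Let $u(z)=\lambda+\sum_jq_j\ln(R/|z-z_j|)$. On the circle $|z-z_i|=\rho$,
\[
|u(z)-U_i|\le2^{L+1}\rho\|q\|_1\le\|U\|_\infty/8 .
\]
Remove from the Riemann sphere the discs $|z-z_j|\le\rho$ with $q_j>0$. On the remaining domain $u$ is subharmonic, including at infinity, because $\one^\top q=0$. Hence $u\le\theta+\|U\|_\infty/8$ there, and $U_i\le\theta+\|U\|_\infty/4$ for every $i$. The same argument applies to $-U$, and the claim follows.
\end{proof}

Next, we solve linear systems with $G$ by comparison with a graph Laplacian.

\begin{lemma}\label{lm:solve}
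Let $D$ be diagonal with entries in $[2^{-O(L)},1]$. A system with the matrix $G+D^{-1}$ can be solved w.h.p.\ with relative error $2^{-O(L)}$ in $mL^{O(1)}$ bit operations.
\end{lemma}
\begin{proof}
Let $r(z)=\max\{\rho,\dist(z,Z)\}$. Starting from $[-R/2,R/2]^2$, split a square into four as long as its side exceeds one tenth of the value of $r$ at its center. The function $r$ is $1$-Lipschitz, so $9s\le r\le22s$ on a leaf of side $s$. Consequently, touching leaves have sides within a factor two. Leaves on the outer boundary have side of order $R$, and leaves within distance $2\rho$ of a node have side of order $\rho$. Each of the $O(L)$ levels has $O(m)$ squares, which are found by listing $O(1)$ squares near each node.

Join two leaves by a unit edge if they share a segment, and join each boundary leaf to a ground vertex of value zero. Let $\mathcal L$ be the grounded Laplacian of this graph, which has bounded degree. Let $Q_i$ be the leaf containing $z_i$, and let $E$ map the $i$-th unit vector to the unit vector of $Q_i$. Put $\tilde G=E^\top\mathcal L^{-1}E$. Then $\tilde G\succeq cI$ for an absolute $c>0$, and
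\begin{equation}\label{eq:graph}
q^\top\tilde Gq=\sup_{\phi\ne0}\frac{(\sum_iq_i\phi_{Q_i})^2}{\phi^\top\mathcal L\phi}.
\end{equation}
We claim that $G$ and $\tilde G$ are spectrally equivalent with absolute constants.

Given $f$, let $\phi_Q$ be the mean of $f$ on $Q$ minus $\int f\,d\nu_0$. Apply the Poincar\'e inequality on pairs of adjacent leaves. Apply the Poincar\'e and trace inequalities on the disc $|z|\le R$ for the $O(1)$ boundary leaves, and on the disjoint discs $|z-z_i|\le2\rho$. These inequalities are scale invariant in the plane, so
\[
\phi^\top\mathcal L\phi+\sum_i\Bigl(\int f\,d(\nu_i-\nu_0)-\phi_{Q_i}\Bigr)^2\le C\,\mathcal E(f).
\]
By \eqref{eq:dirichlet} and \eqref{eq:graph}, $G\preceq C'(\tilde G+I)\preceq C''\tilde G$.

Conversely, take a smooth partition of unity with one function $\chi_Q$ for each leaf and one for the exterior of the root. Let $\chi_Q$ be supported in $\frac54Q$, with gradient $O(1/s)$ when $Q$ has side $s$. Given $\phi$, put $f=\sum\phi_Q\chi_Q$, which vanishes on $|z|=R$. Near a leaf $Q$, both $|f-\phi_Q|$ and $s|\nabla f|$ are bounded by a constant times the differences of $\phi$ on $O(1)$ nearby edges. Hence
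\[
\mathcal E(f)+\sum_i\Bigl(\int f\,d\nu_i-\phi_{Q_i}\Bigr)^2\le C\,\phi^\top\mathcal L\phi ,
\]
and $\tilde G\preceq C'(G+I)\preceq2C'G$. This proves the claim.

Richardson iteration preconditioned by $\tilde G+D^{-1}$ therefore needs $O(L)$ steps. Products with $G$ use Lemma~\ref{lm:fmm}. The preconditioner is inverted by
\[
(\tilde G+D^{-1})^{-1}=D-DE^\top(\mathcal L+EDE^\top)^{-1}ED
\]
and Lemma~\ref{lm:sdd}. All these matrices and their inverses have norm $2^{O(L)}$, so it suffices to carry out each step to $O(L)$ bits.
\end{proof}

\subsection{The equilibrium problem and its rounding}
Let $h_i=\ln|w(z_i)|$. We first distribute a total mass $n$ over the nodes, with at most one unit on each.

\begin{lemma}\label{lm:equil}
In $mL^{O(1)}$ bit operations one can compute, w.h.p., a vector $\mu\in[0,1]^m$ of multiples of $2^{-3L}$ with $|\one^\top\mu-n|<1/2$ and the following property. For some $\lambda\in\R$,
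\[
(h-G\mu)_i\ge\lambda-11L\ \text{ if }\mu_i>0,\qquad (h-G\mu)_i\le\lambda+11L\ \text{ if }\mu_i<1 .
\]
\end{lemma}
\begin{proof}
Let $\sigma(t)=1/(1+e^{-t})$, and choose $a$ with $\sigma(a)=n/m$, so that $|a|\le L$. Put $\xi=2^{-10L}$. For $\tau\ge1$, let $N_\tau(t)=\sigma(a+t/\tau)+\xi t$, acting entrywise on vectors. Consider the equations
\begin{equation}\label{eq:equil}
v+GN_\tau(v)+\lambda\one=h,\qquad \one^\top N_\tau(v)=n .
\end{equation}
The function $N_\tau$ is an increasing bijection of $\R$. In the variable $N_\tau(v)$, these are the optimality conditions of a strictly convex and coercive minimization problem. They therefore have a unique solution $v(\tau),\lambda(\tau)$. We follow this solution as $\tau$ decreases.

\emph{The starting point.} Let $\tau_0=2^{6L}$, $g=h-(n/m)G\one$ and $q=N_{\tau_0}(v(\tau_0))-(n/m)\one$. Then $Gq+\lambda(\tau_0)\one=g-v(\tau_0)$, and $q_i$ has the sign of $v(\tau_0)_i$. Lemma~\ref{lm:max} with $\theta=\|g\|_\infty$ gives $\|v(\tau_0)\|_\infty\le3\|g\|_\infty\le\tau_0/8$.

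\emph{Changing $\tau$.} Put $A=12L$, $\gamma=1/(64A)$, $\tau'=(1-\gamma)\tau\ge1$ and $\theta=\tau/64$. We have
\begin{equation}\label{eq:shift}
N_{\tau'}(t-\theta)<N_\tau(t)<N_{\tau'}(t+\theta)\qquad(t\in\R).
\end{equation}
Indeed, if $t\le A\tau$, then $(t-\theta)/\tau'\le t/\tau$. If $t>A\tau$, then $1-\sigma(a+t/\tau)\le e^{L-A}\le\xi\theta$. Either case gives the left inequality, and the right one is symmetric. Now let $q=N_{\tau'}(v(\tau'))-N_\tau(v(\tau))$. By \eqref{eq:equil}, $U=v(\tau)-v(\tau')$ differs from $Gq$ by a constant vector. By \eqref{eq:shift}, it satisfies the hypothesis of Lemma~\ref{lm:max}. Hence
\begin{equation}\label{eq:move}
\|v(\tau')-v(\tau)\|_\infty\le\tau/32 .
\end{equation}
Along the sequence $\tau_k=(1-\gamma)^k\tau_0$, it follows that $\|v(\tau_k)\|_\infty\le\tau_0(1/8+2A)\le2^{7L}$.

\emph{The Newton step.} Suppose that $e=v-v(\tau)$ satisfies $\|e\|_\infty\le\tau/8$. Let $D=\operatorname{diag}(N_\tau'(v))$. Define $v^+,\lambda^+$ by replacing $N_\tau(v^+)$ in \eqref{eq:equil} with $\mu^+=N_\tau(v)+D(v^+-v)$. This means that
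\[
(G+D^{-1})\mu^++\lambda^+\one=h-v+D^{-1}N_\tau(v),\qquad\one^\top\mu^+=n .
\]
All quantities are bounded by $2^{O(L)}$, so two uses of Lemma~\ref{lm:solve} give $v^+$ with error $2^{-4L}$. Put $e^+=v^+-v(\tau)$ and $q=\mu^+-N_\tau(v(\tau))$. Since $|N_\tau''|\le N_\tau'/\tau$, Taylor's formula gives $q=D(e^++g')$ with $|g'_i|\le e_i^2/\tau$. Subtracting the two systems gives $-e^+=Gq+(\lambda^+-\lambda(\tau))\one$. Lemma~\ref{lm:max} with $\theta=\|g'\|_\infty$ now yields
\begin{equation}\label{eq:newton}
\|e^+\|_\infty\le2\|e\|_\infty^2/\tau\le\|e\|_\infty/4 .
\end{equation}

Start from $v=0$ and make one Newton step for each $\tau_k$. By \eqref{eq:move} and \eqref{eq:newton}, the bound $\|e\|_\infty\le\tau_k/8$ is maintained. After $O(L^2)$ steps we reach $\tau\in[1,2]$, and $O(L)$ further steps give $\|e\|_\infty\le2^{-3L}$.

Set $\mu_i=1$ if $v_i>10L$, and $\mu_i=0$ if $v_i<-10L$. Otherwise let $\mu_i$ be $\sigma(a+v_i/\tau)$ rounded to a multiple of $2^{-3L}$. Each entry of $\mu-N_\tau(v(\tau))$ has modulus at most $2^{2-3L}$. Thus $|\one^\top\mu-n|<1/2$ and $\|h-G\mu-\lambda(\tau)\one-v\|_\infty\le1$, which proves the lemma.
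\end{proof}

We now round $\mu$ without changing its potential much.

\begin{theorem}\label{th:basis}
For a sufficiently large constant $C_0$, a good basis of any instance with $m$ nodes can be found w.h.p.\ in $mL^{O(1)}$ bit operations.
\end{theorem}
\begin{proof}
Take $\mu$ from Lemma~\ref{lm:equil}, and a quadtree of depth $O(L)$ with at most one node per leaf. Process the squares from the leaves upwards. While the current square contains two fractional coordinates, move mass from one to the other until one of them becomes $0$ or $1$. Choose the direction at random so that the expected change is zero. Each child leaves at most one fractional coordinate, so each square needs at most three moves. Round the last fractional coordinate, if any, to the nearest integer. The result is the indicator vector $\one_J$ of a set $J$ with $|J|=n$. Coordinates that were $0$ or $1$ have not changed.

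Fix $i$. During the moves, $(G\mu)_i$ is a martingale. A move in a square $Q$ of side $s$ changes it by $O(L)$ if $z_i\in3Q$, and by at most $\sqrt2\,s/\dist(z_i,Q)$ otherwise. On one level, $O(k)$ squares lie at distance about $ks$ from $z_i$, where $k\le2^{O(L)}$. The squares of these bounds therefore sum to $O(L^2)+\sum_kO(1/k)=O(L^2)$ per level, and to $O(L^3)$ in total. The final rounding contributes $O(L)$. By Azuma's inequality and a union bound, $\|G(\one_J-\mu)\|_\infty=O(L^2)$ w.h.p.

Put $u=h-G\one_J$. Then $u_j-u_i\le O(L^2)$ whenever $z_i\in J$ and $z_j\notin J$. For such a pair, \eqref{eq:lagr} gives
\[
\ln|(X_J)_{z_jz_i}|=u_j-u_i+G_{ij}-G_{ii}\le u_j-u_i .
\]
All entries of $X_J$ are thus at most $2^{O(L^2)}$ in modulus, and the theorem follows.
\end{proof}

\section{Orthogonal projections onto general weighted polynomial spaces}\label{s4}
This section contains the recursive algorithm. Lemma~\ref{lm:transfer} describes how one instance preconditions another. Lemmas~\ref{lm:sample} and \ref{lm:thin} construct the preconditioners, and Theorem~\ref{th:proj} assembles them. Throughout, $K$ is a power of two with $2\le K\le2^L$, and $p\le L^{O(1)}$.

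\subsection{Changing the nodes and the weights}
\begin{definition}
Two instances $\J=(Z,w,n)$ and $\J'=(Z',w',n)$ are \emph{$\kappa$-equivalent} if, for a known $a>0$,
\[
a\|f\|_{\J'}^2\le\|f\|_\J^2\le a\kappa\|f\|_{\J'}^2\qquad(\deg f<n).
\]
\end{definition}

This relation is symmetric. The next lemma is Chebyshev iteration, with its rounding errors taken into account.

\begin{lemma}\label{lm:transfer}
Let $\J$ and $\J'$ be $\kappa$-equivalent, with $2\le\kappa\le2^{O(L)}$, and let a good basis of $\J'$ be given. Then $P_\J$ can be applied to $p$ bits in $O(\sqrt\kappa\,p)$ steps. Each step applies $P_{\J'}$ once, to $p+O(L^2)$ bits, and uses $(|Z|+|Z'|)L^{O(1)}$ further bit operations.
\end{lemma}
\begin{proof}
Let $T:\C^{Z'}\to\C^Z$ be restriction to the good basis, followed by the interpolation map to $Z$. Then $T(w'f)=wf$ for $\deg f<n$, and $\|T\|^2\le a\kappa4^B$. The Hermitian matrix $H=a^{-1}TP_{\J'}T^*$ vanishes on $V(\J)^\perp$, and its eigenvalues on $V(\J)$ lie in $[1,\kappa]$. By Lemma~\ref{lm:interp}, a product $Hb$ with error $\delta\|b\|$ needs $P_{\J'}$ to $\log(1/\delta)+O(L^2)$ bits.

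Let $\hat H=((\kappa+1)I-2H)/(\kappa-1)$, $x_0=(\kappa+1)/(\kappa-1)$ and $\varrho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. The Chebyshev polynomial $C_d$ satisfies $\varrho^d/2\le C_d(x_0)\le\varrho^d$. Hence
\[
\|C_d(\hat H)/C_d(x_0)-(I-P_\J)\|\le2\varrho^{-d},
\]
and $d=O(\sqrt\kappa\,p)$ suffices.

Compute $b_j=C_j(\hat H)b$ by the three-term recurrence. Suppose that each step commits an error of at most $\delta$ times the largest norm of the earlier iterates. An error is propagated over $k$ steps by a Chebyshev polynomial of the second kind in $\hat H$, whose norm is at most $(k+1)\varrho^k$. If $2d^2\delta\le1$, induction shows that the computed $b_j$ has norm at most $2\varrho^j\|b\|$ and error at most $2j^2\delta\varrho^j\|b\|$. After division by $C_d(x_0)$, the error is at most $4d^2\delta\|b\|$. So $\log(1/\delta)=p+O(L)$ is enough.
\end{proof}

\subsection{Discarding nodes}
In this subsection $\J=(Z,w,n)$ has $m$ nodes, which we index by $i$. A task is called \emph{affordable} if it takes $(KL)^{O(1)}$ applications of $P_\J$ to $O(L^2)$ bits and $m(KL)^{O(1)}$ further bit operations. Let $u_i^*$ be the rows of a matrix whose columns form an orthonormal basis of $V(\J)$. Thus $\sum u_iu_i^*=I$ and $(P_\J)_{ii}=\|u_i\|^2$. The vectors $u_i$ are used only in the analysis.

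The first lemma combines the diagonal estimator of \cite{BKS} with row sampling.

\begin{lemma}\label{lm:sample}
The following tasks are affordable and succeed w.h.p.
\begin{enumerate}
\item Estimate every $(P_\J)_{ii}$ within a given $\gamma\ge(KL)^{-O(1)}$.
\item Given $S\subset Z$, find $\J'=(Z',w',n)$ with $S\subset Z'\subset Z$ such that $\frac12\|f\|_\J^2\le\|f\|_{\J'}^2\le\frac32\|f\|_\J^2$ for $\deg f<n$, and
\[
|Z'\setminus S|=O\Bigl(L\Bigl(1+\frac mK+\sum_{i\notin S}(P_\J)_{ii}\Bigr)\Bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $P=P_\J$. For a vector $g$ of independent random signs,
\[
\operatorname{Re}\,g_i(Pg)_i=P_{ii}+\sum_{j\ne i}g_ig_j\operatorname{Re}P_{ij},\qquad\sum_j|P_{ij}|^2\le1 .
\]
By Hoeffding's inequality, an average over $O(L/\gamma^2)$ such vectors proves the first part.

For the second part, compute $\tau_i\in[P_{ii}+1/K,\,P_{ii}+3/K]$. Keep node $i$ with probability $q_i=1$ if $i\in S$, and $q_i=\min\{1,cL\tau_i\}$ otherwise. Multiply its weight by $q_i^{-1/2}$. Lemma~\ref{lm:chernoff} gives the norm estimate, and the scalar Chernoff bound gives the size.
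\end{proof}

Sampling alone may keep $nL$ nodes. The next lemma keeps only slightly more than $n$. The exponent $2$ in its conclusion is essential for the recursion.

\begin{lemma}\label{lm:thin}
Suppose that $n\ge1$ and that a good basis of $\J$ is given. It is affordable to find, w.h.p., a $6K^2$-equivalent instance $\J'=(Z',w',n)$ with $Z'\subset Z$ and $|Z'|\le n+O(L(1+m/K))$.
\end{lemma}
\begin{proof}
Put $\eta=K^{-2}$. For $S\subset Z$, define
\[
\Lambda=\Bigl(\eta I+\sum_{i\in S}u_iu_i^*\Bigr)^{-1},\qquad F(S)=\tr\Lambda,\qquad\Delta(S)=(|S|-n)_+ .
\]
Then $F(Z)\le n$ and $F(S)\ge n/2$. Let $\J_S$ be the instance on $Z$ with weights $w_i\sqrt{d_i}$, where $d_i=1+\eta$ on $S$ and $d_i=\eta$ elsewhere. Then $(P_{\J_S})_{ii}=d_iu_i^*\Lambda u_i$. Since $\J_S$ is $2K^2$-equivalent to $\J$, Lemma~\ref{lm:transfer} shows that the tasks of Lemma~\ref{lm:sample} for $\J_S$ are affordable.

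Define matrices indexed by $S$ through $\Gamma_{ij}=u_i^*\Lambda u_j$, $H_{ij}=u_i^*\Lambda^2u_j$ and $C=I-\Gamma$. Let $t\in[0,1]$ run over the eigenvalues of $\sum_{i\in S}u_iu_i^*$. The nonzero eigenvalues of $\Gamma$ and $H$ are among the numbers $t/(t+\eta)$ and $t/(t+\eta)^2$, respectively. Consequently,
\begin{equation}\label{eq:facts}
C\succeq\tfrac\eta2I,\quad\tr C\ge|S|-n,\quad\|\Gamma\|_F^2\le n,\quad\|H\|\le\eta^{-1},\quad\|H\|_F^2\le n\eta^{-2},\quad\tr H\le F(S).
\end{equation}

Start with $S=Z$, and put $\theta=\eta^4/(96L)$. In one round, compute numbers $\tilde c_i\in[C_{ii},(1+1/L)C_{ii}]$ for $i\in S$. This is affordable, because $C_{ii}\ge\eta/2$. Then delete each $i\in S$ independently with probability $\theta\tilde c_i$. Let $T$ be the deleted set. We analyze the rounds with all estimates valid, which alters the process only with negligible probability.

\emph{The size decreases.} Suppose $\Delta=\Delta(S)\ge1$. Bernoulli's inequality gives $(\Delta-|T|)_+\le\Delta(1-1/\Delta)^{|T|}$. Since $\sum\tilde c_i\ge\Delta$ by \eqref{eq:facts},
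\begin{equation}\label{eq:size}
\Ex\,\Delta(S\setminus T)\le\Delta\prod_{i\in S}\Bigl(1-\frac{\theta\tilde c_i}\Delta\Bigr)\le e^{-\theta}\Delta(S).
\end{equation}
The bound $\Ex\,\Delta(S\setminus T)\le e^{-\theta}\Delta(S)$ is trivial if $\Delta(S)=0$.

\emph{The trace grows at almost the same rate.} The Woodbury formula gives $F(S\setminus T)-F(S)=\tr(C_T^{-1}H_T)$, where the subscript denotes a principal submatrix. Split $C_T=D+E$ into its diagonal and off-diagonal parts. Then
\[
C_T^{-1}=D^{-1}-D^{-1}ED^{-1}+D^{-1}EC_T^{-1}ED^{-1}.
\]
By \eqref{eq:facts},
\[
F(S\setminus T)-F(S)\le\sum_{i\in T}\frac{H_{ii}}{C_{ii}}+\sum_{\substack{i,j\in T\\ i\ne j}}\bigl(4\eta^{-2}|\Gamma_{ij}||H_{ij}|+8\eta^{-4}|\Gamma_{ij}|^2\bigr).
\]
The first sum has expectation at most $\theta(1+1/L)F(S)$. Each pair is deleted with probability at most $4\theta^2$. By \eqref{eq:facts} and the Cauchy-Schwarz inequality, the second sum has expectation at most $48\theta^2\eta^{-4}n\le\theta F(S)/L$. Thus
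\begin{equation}\label{eq:trace}
\Ex\,F(S\setminus T)\le\bigl(1+\theta(1+2/L)\bigr)F(S).
\end{equation}

Perform $\lceil\theta^{-1}\ln K\rceil=(KL)^{O(1)}$ rounds. By \eqref{eq:size}, \eqref{eq:trace} and $\ln K\le L$, the final set satisfies $\Ex\,\Delta(S)\le m/K$ and $\Ex\,F(S)\le8nK$. With probability at least $1/2$, we therefore have both $\Delta(S)\le4m/K$ and $F(S)\le32nK$. In that case,
\[
\sum_{i\notin S}(P_{\J_S})_{ii}\le\eta F(S)\le32m/K .
\]
Apply the second part of Lemma~\ref{lm:sample} to $\J_S$ and $S$. The resulting instance has the stated size. Whatever $S$ is, it satisfies $\frac\eta2\|f\|_\J^2\le\|f\|_{\J'}^2\le3\|f\|_\J^2$ w.h.p. Repeat the construction $O(L)$ times and keep the smallest instance.
\end{proof}

\subsection{The recursive algorithm}
The constructions above use the very projector that they are meant to accelerate. We remove this circularity by raising the weights gradually.

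\begin{theorem}\label{th:proj}
Let $\J=(Z,w,n)$ be an instance with $m$ nodes and $|\ln|w||\le2^L$, and let $p=O(L^2)$. A randomized algorithm builds a deterministic procedure that, w.h.p., applies $P_\J$ to $p$ bits for every input vector. The construction and each application take $\mathcal T(m)$ bit operations, with $\mathcal T$ as in \eqref{eq:cost}.
\end{theorem}
\begin{proof}
Let $K$ be the least power of two that is at least $L^52^{\sqrt{\log m\log L}}$. It is kept fixed throughout the recursion. For a large constant $c$, put $m_j=m(cL^2/K)^j$. Let $d$ be the first index with $m_d\le K$. Since $cL^2/K\le K^{-1/2}$, we have $d\le1+2\sqrt{\log m/\log L}$.

We describe the construction for an instance $\J$ at depth $j$, which will have at most $m_j$ nodes. If its dimension is $0$ or $|Z|$, there is nothing to do. Otherwise compute a good basis $J$ by Theorem~\ref{th:basis}. If $j=d$, form $X=X_J$ and evaluate $X(X^*X)^{-1}X^*$ directly. This needs only $L^{O(1)}$ bits of precision, because $I\preceq X^*X\preceq4^BI$.

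Suppose $j<d$. For $t=0,\dots,B$, let $\J_t$ be obtained from $\J$ by multiplying the weights outside $J$ by $2^{t-B}$. Then $\J_B=\J$, the set $J$ is a good basis of every $\J_t$, and consecutive instances are $4$-equivalent. Moreover, $\J_0$ is $2$-equivalent to $(J,w,n)$, whose projector is the identity. Lemma~\ref{lm:transfer} thus gives a procedure for $P_{\J_0}$, which we store. For $t=1,\dots,B$, do the following.
\begin{enumerate}
\item By Lemma~\ref{lm:transfer}, turn the stored procedure for $\J_{t-1}$ into a temporary one for $\J_t$.
\item Use it in Lemma~\ref{lm:thin} to find an instance $\J'$ that is $6K^2$-equivalent to $\J_t$ and has at most $n+O(Lm_j/K)$ nodes. Compute a good basis of $\J'$.
\item By Lemmas~\ref{lm:transfer} and \ref{lm:dual}, obtain temporary procedures for $\J'$ and for $\J'^\vee$. The projector of $\J'^\vee$ has trace $O(Lm_j/K)$.
\item Apply Lemma~\ref{lm:sample} to $\J'^\vee$ with $S=\emptyset$. This gives a $3$-equivalent instance $\J''$ with $O(L^2m_j/K)\le m_{j+1}$ nodes.
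\item Run the construction recursively on $\J''$, at depth $j+1$.
\item Store the following procedure for $\J_t$. Reduce $P_{\J_t}$ to $P_{\J'}$ by Lemma~\ref{lm:transfer}, then to $P_{\J'^\vee}$ by Lemma~\ref{lm:dual}, and then to $P_{\J''}$ by Lemma~\ref{lm:transfer}.
\end{enumerate}
The procedure in step 6 does not refer to the one for $\J_{t-1}$, which is discarded. Its cost therefore does not grow with $t$.

Each level changes $|\ln|w||$ by at most $2^{2L+1}$, so all weights stay within the range allowed for an instance. Each level raises the required accuracy by $O(L^2)$ bits, so $O(L^3)$ bits are never exceeded.

Let $\mathsf A_j\ge m_j$ bound the cost of applying a stored procedure at depth $j$, and let $\mathsf S_j$ bound the cost of the construction. Step 6 makes $KL^{O(1)}$ calls to depth $j+1$. Steps 1--4 make $(KL)^{O(1)}$ calls to the stored procedure at depth $j$, and there are $B=O(L^2)$ values of $t$. Hence
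\[
\mathsf A_j\le KL^{O(1)}(m_j+\mathsf A_{j+1}),\qquad\mathsf S_j\le(KL)^{O(1)}\mathsf A_j+O(L^2)\,\mathsf S_{j+1},
\]
and $\mathsf A_d,\mathsf S_d\le m_dK^2L^{O(1)}$. Since $Km_{j+1}=cL^2m_j$, the factor $K$ cancels at every level of the first recurrence. This gives $\mathsf A_j\le m_jK^2L^{O(d+1)}$, and then $\mathsf S_0\le mK^{O(1)}L^{O(d+1)}$. By the choice of $K$ and the bound on $d$, both $\mathsf A_0$ and $\mathsf S_0$ are of the form \eqref{eq:cost}.
\end{proof}

\begin{remark}
Let $Z$ be a node set without $0$, and let $b$ have no zero entry. After $n$ steps with zero initial guess, the exact GMRES residual for $\operatorname{diag}(z)x=b$ is $b-P_\J b$, where $\J=(Z,(zb_z),n)$. When these weights satisfy the hypothesis of Theorem~\ref{th:proj}, the residual is obtained without carrying out the $n$ steps.
\end{remark}

\section{Cauchy-Vandermonde (CV) matrices}\label{s5}
We begin with the definition of the weighted matrices and of the input. Lemma~\ref{lm:factor} reduces these matrices to interpolation maps, and Theorem~\ref{th:cv} gives the result for the M-P inverse and the MNLS solution.

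\begin{definition}\label{def:cv}
Let $0\le l\le n$. Given nodes $c_1,\dots,c_m$, poles $d_1,\dots,d_l$ with $c_i\ne d_j$, and nonzero weights $\omega_1,\dots,\omega_m$, the \emph{weighted CV matrix} $M\in\C^{m\times n}$ has the entries
\[
M_{ij}=\frac{\omega_i}{c_i-d_j}\quad(j\le l),\qquad M_{ij}=\omega_ic_i^{\,j-l-1}\quad(j>l).
\]
Nodes and poles may be repeated. We say that $M$ has \emph{$L$-bit data} if three conditions hold. First, $m+n\le2^L$. Second, the real and imaginary parts of the nodes and poles are multiples of $2^{-L}$ of modulus at most $2^L$. Third, the weights are floating-point numbers with $L$-bit mantissas and exponents.
\end{definition}

Repetitions can be removed by isometries. For each group of equal nodes, take the unit vector proportional to their weights, and let these vectors be the columns of $Q_1$. Define $Q_2$ in the same way from the groups of equal poles, with equal entries in each group, and let it act as the identity on the polynomial coefficients. Then
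\begin{equation}\label{eq:merge}
M=Q_1\bar MQ_2^*,\qquad M^\dagger=Q_2\bar M^\dagger Q_1^*,\qquad\|M^\dagger\|=\|\bar M^\dagger\| .
\end{equation}
Here $\bar M$ is a weighted CV matrix with distinct nodes and poles, except that its $j$-th Cauchy column is multiplied by the square root $\nu_j$ of the multiplicity of $d_j$. Its row weights $\bar\omega$ are the norms of the groups of weights. Let $\bar M$ be $\bar m\times\bar n$. Write $Z$ and $\mathcal D$ for the sets of nodes and poles, and put $N=n-l$.

\begin{lemma}\label{lm:factor}
Let $M$ have $L$-bit data, and put $w=\bar\omega/\pi_{\mathcal D}$ on $Z$. In $(m+n)L^{O(1)}$ bit operations one can find a set $Y$ of $\bar n$ points, disjoint from $Z$, with weights $\upsilon$, such that the following hold.
\begin{enumerate}
\item After $L$ is multiplied by a constant, $Z\cup Y$ is a node set.
\item $\bar M=A\Phi$, where $A$ is the interpolation map from $(Y,\upsilon)$ to $(Z,w)$, and $\|\Phi\|,\|\Phi^{-1}\|\le2^{O(L)}$.
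\item $\Phi^{-1}$ can be applied with error $2^{-p}\|y\|$ in $n(L+p)^{O(1)}$ bit operations.
\item If all poles are real or $N=0$, then $\Phi^{-*}\Phi^{-1}$ is within $2^{-p}$ of $I+U_1U_2^*$. Here $U_1,U_2$ have $O(L(L+p))$ columns and norm $2^{O(L)}$, and they can be computed in $n(L+p)^{O(1)}$ bit operations.
\end{enumerate}
\end{lemma}
\begin{proof}
If $N=0$, let $\Omega=\emptyset$. Otherwise put $s=m+l+3$. The $sN$-th roots of unity have mutual distances at least $4/(sN)$, and they form $s$ cosets of the $N$-th roots. For each point of $Z\cup\mathcal D\cup\{\pm1\}$, discard the coset of a nearest root. A remaining coset $\Omega$ has distance at least $1/(sN)$ from all these points. Put $Y=\mathcal D\cup\Omega$. This proves the first part.

To a coefficient vector $x$ corresponds the function $g(z)=\sum_j\nu_jx_j/(z-d_j)+g_0(z)$, where $g_0$ is the polynomial part. The map $x\mapsto f=\pi_{\mathcal D}\,g$ is a bijection onto the polynomials of degree less than $\bar n$, and $\bar Mx=(wf)|_Z$. Put
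\[
\upsilon(d_j)=\frac1{\nu_j\pi_{\mathcal D}'(d_j)},\qquad\upsilon(\zeta)=\frac1{\sqrt N\,\pi_{\mathcal D}(\zeta)}\quad(\zeta\in\Omega).
\]
Then $(\upsilon f)|_Y=\Phi x$, where
\[
\Phi=\begin{bmatrix}I&0\\ C&F\end{bmatrix},\qquad
\Phi^{-1}=\begin{bmatrix}I&0\\0&F^*\end{bmatrix}\begin{bmatrix}I&0\\-C&I\end{bmatrix},\qquad
C_{\zeta j}=\frac{\nu_j}{\sqrt N(\zeta-d_j)},\qquad F_{\zeta k}=\frac{\zeta^k}{\sqrt N},
\]
for $0\le k<N$. The matrix $F$ is unitary and $\|C\|\le2^{O(L)}$, which proves the second part. The third follows from Lemma~\ref{lm:fmm} and the fast Fourier transform.

For the last part, the case $N=0$ is trivial, so let the poles be real. The points of $\Omega$ have distance at least $2^{-O(L)}$ from the real axis. They can therefore be covered by $O(L)$ arcs, each of length at most half its distance from that axis. On an arc with midpoint $\zeta_0$ and length $r$,
\[
\frac1{\zeta-d_j}=\sum_{k\ge0}\Bigl(\frac{\zeta_0-\zeta}r\Bigr)^k\frac{r^k}{(\zeta_0-d_j)^{k+1}},
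\]
and $O(L+p)$ terms suffice. This gives an explicit approximation of $C$ of rank $O(L(L+p))$. Substitute it in the formula for $\Phi^{-1}$, and note that the unitary factor cancels in $\Phi^{-*}\Phi^{-1}$.
\end{proof}

We can now prove the main result. The number of distinct nodes is $\bar m$, and the number of distinct basis functions is $\bar n=|\mathcal D|+N$.

\begin{theorem}\label{th:cv}
Let $M\in\C^{m\times n}$ be a weighted CV matrix with $L$-bit data, and let $b\in\C^m$ have $L$-bit floating-point entries. With probability at least $1-2^{-L}$, a randomized algorithm computes in
\[
(m+n)\,L^{O(1)}\,2^{O(\sqrt{\log(m+n)\log L})}
\]
bit operations a vector $\hat r$ with $\|\hat r-(b-MM^\dagger b)\|\le2^{-L}\|b\|$. Suppose in addition that $\bar m\ge\bar n$, or that all poles are real, or that $l=n$. Then, at the same cost, it also computes $\hat x$ with
\[
\|\hat x-M^\dagger b\|\le2^{-L}\|M^\dagger\|\,\|b\| .
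\]
\end{theorem}
\begin{proof}
By \eqref{eq:merge}, it suffices to treat $\bar M$. We multiply $L$ by a constant, so that Lemma~\ref{lm:factor} applies and the weights below satisfy the hypothesis of Theorem~\ref{th:proj}. All operations are carried out to $p$ bits, where $p$ is a large constant times $L^2$.

\emph{The case $\bar m\ge\bar n$.} The matrix $\bar M$ has full column rank, and its range is $V(\J)$ for $\J=(Z,w,\bar n)$. Theorem~\ref{th:proj} gives $P_\J b$, and hence the residual. Let $J$ be a good basis of $\J$, and let $T$ be the interpolation map from $(J,w)$ to $(Y,\upsilon)$. Then
\[
\bar M^\dagger b=\Phi^{-1}T\,(P_\J b)|_J,\qquad T=\Phi\bar M^\dagger X_J .
\]
The second identity shows that $\|T\|\le2^{O(L^2)}\|\bar M^\dagger\|$. By Lemmas~\ref{lm:interp} and \ref{lm:factor}, evaluating the first identity gives an error of at most $2^{-p+O(L^2)}\|\bar M^\dagger\|\|b\|$.

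\emph{The case $\bar m<\bar n$.} Now $\bar M$ has full row rank, so its residual is zero. The kernel of $A$ comes from the polynomials divisible by $\pi_Z$. It is therefore $V(\J)$ for $\J=(Y,\upsilon\pi_Z,\bar n-\bar m)$. Let $J$ be a good basis of this instance, and let $y_0$ be the solution of $Ay=b$ that vanishes on $J$. The map $b\mapsto y_0|_{Y\setminus J}$ is the interpolation map from $(Z,w\pi_J)$ to $(Y\setminus J,\upsilon\pi_J)$. With $y_*=\Phi\bar M^\dagger b$, we have $y_0=y_*-X_J(y_*|_J)$. This map thus has norm at most $2^{O(L^2)}\|\bar M^\dagger\|$, and Lemma~\ref{lm:interp} gives $y_0$ with error $2^{-p+O(L^2)}\|\bar M^\dagger\|\|b\|$.

It remains to minimize $\|\Phi^{-1}(y_0-v)\|$ over $v\in V(\J)$. Write $P=P_\J$ and $H=\Phi^{-*}\Phi^{-1}$. The minimizer is
\[
v=W^{-1}PHy_0,\qquad W=PHP+I-P,
\]
where $\|W\|,\|W^{-1}\|\le2^{O(L)}$. By the last part of Lemma~\ref{lm:factor}, $W$ is within $2^{-p}$ of $\hat W=I+(PU_1)(PU_2)^*$. Compute $PU_1$ and $PU_2$ with $L^{O(1)}$ applications of $P$, and invert $\hat W$ by the Woodbury formula. The small matrix in that formula has the inverse $I-(PU_2)^*\hat W^{-1}PU_1$, whose norm is $2^{O(L)}$. So only $O(L)$ bits are lost, and $\Phi^{-1}(y_0-v)=\bar M^\dagger b$ is obtained with the required error.
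\end{proof}

\begin{remark}
The random choices do not depend on $b$, so one construction serves all right-hand sides. Under the additional hypothesis of Theorem~\ref{th:cv}, taking unit vectors for $b$ gives any column of $M^\dagger$ with error at most $2^{-L}\sqrt{mn}\,\max_{i,j}|(M^\dagger)_{ij}|$. Errors relative to the largest entry are those measured by the structured mixed CN of \cite{AK}. That CN describes the effect of uncertainty in the parameters, and the computation adds only an error at the level of the tolerance.
\end{remark}

\section{Conclusion}\label{s6}
Overdetermined weighted LS problems involving CV matrices with $L$-bit complex data and distinct nodes can be solved accurately in almost linear time when $L=(m+n)^{o(1)}$, however ill conditioned they are. The proof rests on the fact that spaces of weighted polynomials are closed under discarding nodes and, up to conjugation, under taking orthogonal complements. Three questions remain. First, we do not obtain the MNLS solution when $\bar m<\bar n$, some pole is not real and a polynomial part is present. Second, it is open whether the factor $2^{O(\sqrt{\log m\log L})}$ can be replaced by a power of $L$. Third, the result is asymptotic, its exponents have not been optimized, and no implementation or numerical experiment is reported. It would be useful to know whether one or two levels of the recursion already give a practical preconditioner.

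\end{document}
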